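\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,a4wide,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\sE}{\mathsf{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ninf}[1]{\|#1\|_\infty}

\begin{document}

\title[Optimal stopping of Feller processes: a short proof]
{A Short Proof of the Viscosity Characterization for Optimal Stopping of Feller Processes}
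\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the optimal stopping of a conservative Feller process on a locally compact separable metric space, with a constant positive discount rate and bounded continuous rewards. Dai and Menoukeu-Pamen showed that the value function is the unique bounded continuous viscosity solution of the Hamilton-Jacobi-Bellman equation. Their test functions come from an arbitrary core of the generator, with the constants added if the space is not compact. We give a short self-contained proof of this theorem and of the accompanying comparison principle. It combines the penalty method with one elementary lemma: every resolvent potential lies below a test function that is close to it on a given compact set and large near infinity. The proof needs no compactification, no approximating stopping problems, no Snell envelope and no separate treatment of absorbing states.
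\end{abstract}

\maketitle

\section{Introduction}

The value function of a Markovian optimal stopping problem is expected to solve a variational inequality, also called the Hamilton-Jacobi-Bellman (HJB) equation; see \cite{BL,PeSh}. Since this function is seldom smooth, the equation is often read in the viscosity sense. For diffusions, uniqueness is then obtained from the differential form of the generator \cite{FS}.

A general Feller generator has no such form. Palczewski and Stettner \cite{PS14} proved viscosity properties of value functions in this setting and raised the question of uniqueness. For a constant positive discount rate and bounded continuous rewards, Dai and Menoukeu-Pamen \cite[Theorem~5.3]{DMP} proved that the value function is the unique bounded continuous viscosity solution; see also \cite{Dai}. Their proof, the only one we know of, has several layers. Continuity is obtained by penalization, first for terminal rewards in the domain of the generator and then by density. Existence uses the Snell envelope and an optimal stopping time, and treats absorbing states separately. Uniqueness is proved on compact spaces and then transferred through the one-point compactification to rewards that converge at infinity. Bounded rewards are finally reached through two sequences of auxiliary stopping problems and a compact containment estimate.

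The purpose of this paper is to prove the same theorem in one pass, on the original state space and with the original rewards. The tool is Lemma~\ref{lem:barrier}, which approximates a resolvent potential from above by a test function that is large near infinity. Applied to the zero potential, it gives a barrier that absorbs the error of the penalty method at infinity. This traps the value function between two potentials, a subsolution and a supersolution, which are close on any given compact set. Continuity is then immediate, and existence follows from Dynkin's formula. Applied to these two potentials, the same lemma produces the touching points needed for comparison. Besides Dynkin's formula, which we derive, we use only textbook facts about resolvents, Dini's theorem and the contraction principle.

Several ingredients are borrowed. The penalty method is due to Robin \cite{Robin} and was developed in \cite{SZ,PS11}. Its fixed point is the value of stopping at Poisson times; see \cite{LR} for a recent general account. Comparing viscosity solutions with classical sub- and supersolutions built from the penalized equation is the strategy of \cite[Section~4]{DMP} on compact spaces. For linear equations, comparison is derived from the range condition in \cite[Theorem~4.8]{CK}, under a stronger notion of viscosity solution related to that of \cite{FK}. Barriers at infinity are a standard device, usually supplied by a hypothesis on the operator, as in \cite{KS}. Ours come from the convergence of resolvents of cut-off functions, which is used in \cite[Section~5]{DMP} to control the auxiliary problems; see also \cite{Sch}. Bayraktar and S\^irbu \cite{BS} also avoid dynamic programming by trapping the value function, but they take comparison as an input. Our contribution is to build the barrier into the test functions, which makes the layers described above unnecessary.

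The paper is arranged as follows. Section~\ref{sec:prelim} fixes the setting and states the theorem. Section~\ref{sec:approx} contains the lemma and the approximation of the value function. Existence is proved in Section~\ref{sec:exist} and uniqueness in Section~\ref{sec:unique}.

\section{Preliminaries and problem formulation}\label{sec:prelim}

\subsection{Preliminaries}
Let $\sE$ be a locally compact separable metric space. We write $\C_b(\sE)$ for the bounded continuous functions, $\C_0(\sE)$ for those vanishing at infinity, and $\C_*(\sE):=\C_0(\sE)+\mathbb{R}$. These spaces carry the supremum norm, and they coincide if $\sE$ is compact. Fix continuous functions $\chi_n$ of compact support with $0\le\chi_n\uparrow1$ pointwise.

Let $X=(\Omega,\cF,\cF_t,X_t,\theta_t,\bP^x)$ be a normal Markov process with c\`adl\`ag paths in $\sE$ and a right-continuous completed filtration. It is a \emph{Feller process} if $\cP_th(x):=\bE^x[h(X_t)]$ defines a strongly continuous semigroup on $\C_0(\sE)$. We assume this throughout, and note that $\cP_t1=1$. Denote the generator by $(\cL,D(\cL))$. A \emph{core} is a restriction $(\cG,D(\cG))$ of $\cL$ to a linear subspace whose closure is $\cL$.

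For $\lambda>0$ and bounded Borel $h$, the resolvent is
\[
\cR_\lambda h(x):=\bE^x\Big[\int_0^\infty e^{-\lambda s}h(X_s)\dd s\Big].
\]
It preserves weak and strict pointwise inequalities, and $\cR_\lambda1=1/\lambda$. We use the following standard facts; see \cite[Chapters~1 and~4]{EK}.
\begin{itemize}
\item[(R1)] $\cR_\lambda$ maps $\C_0(\sE)$ bijectively onto $D(\cL)$, with inverse $\lambda-\cL$.
\item[(R2)] $\lambda\cR_\lambda h\to h$ uniformly as $\lambda\to\infty$, for $h\in\C_0(\sE)$ and hence for $h\in\C_*(\sE)$.
\item[(R3)] $\cR_{\mu+\lambda}h=\cR_\mu(h-\lambda\cR_{\mu+\lambda}h)$ for $\lambda,\mu>0$ and bounded Borel $h$.
\end{itemize}
Moreover, $\cR_\lambda$ maps $\C_b(\sE)$ into itself. Indeed, for $0\le h\in\C_b(\sE)$ the function $\cR_\lambda h=\sup_n\cR_\lambda(\chi_nh)$ is lower semicontinuous, and for general $h$ we apply this to $\ninf{h}\pm h$.

Fix $a>0$. A \emph{potential} is a function $w=\cR_ah$ with $h\in\C_b(\sE)$. By the Markov property,
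\[
\int_0^te^{-as}h(X_s)\dd s+e^{-at}w(X_t)=\bE^x\Big[\int_0^\infty e^{-as}h(X_s)\dd s\,\Big|\,\cF_t\Big].
\]
The left side is thus a bounded right-continuous martingale. Optional stopping gives Dynkin's formula
\begin{equation}\label{eq:dynkin}
w(x)=\bE^x\Big[\int_0^\tau e^{-as}h(X_s)\dd s+e^{-a\tau}w(X_\tau)\Big]
\end{equation}
for every stopping time $\tau$. Terms containing $e^{-a\tau}$ are always read as $0$ on $\{\tau=\infty\}$. Taking $\tau=t\downarrow0$ in \eqref{eq:dynkin} shows that $h(x)=\lim_{t\downarrow0}t^{-1}(w-e^{-at}\cP_tw)(x)$. So $w$ determines $h$, and we write
\[
Aw:=h.
\]
The potentials form a linear space containing the constants, $A$ is linear, and $Ac=ac$ for a constant $c$.

\subsection{Problem formulation}
We work under the hypotheses of \cite[Assumption~2.10]{DMP}.

\begin{assumption}\label{ass}
$X$ is a Feller process on $\sE$ as above, $(\cG,D(\cG))$ is a core of its generator, $a>0$, and $f,g\in\C_b(\sE)$.
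\end{assumption}

The value function is
\begin{equation}\label{eq:V}
V(x):=\sup_\tau J_x(\tau),\qquad
J_x(\tau):=\bE^x\Big[\int_0^\tau e^{-as}f(X_s)\dd s+e^{-a\tau}g(X_\tau)\Big],
\end{equation}
where $\tau$ ranges over all $\cF_t$-stopping times. It is bounded, and $\tau=0$ gives $V\ge g$.

The operator $(\cG^*,D(\cG^*))$ is defined as in \cite[Section~5.1]{DMP}. If $\sE$ is compact, it is $(\cG,D(\cG))$. Otherwise $D(\cG^*):=D(\cG)+\mathbb{R}$ and $\cG^*(\phi+c):=\cG\phi$. Elements of $D(\cG^*)$ are called \emph{test functions}. By (R1) and the definition of a core, $(a-\cG)D(\cG)$ is dense in $\C_0(\sE)$. In both cases we therefore have the following, which is all that we use about the core.
\begin{itemize}
\item[(T)] The test functions form a linear space of potentials, on which $A=a-\cG^*$, and $A(D(\cG^*))$ is a dense subspace of $\C_*(\sE)$.
\end{itemize}
For a potential $w$, put
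\[
H[w]:=\min(Aw-f,\;w-g).
\]
The HJB equation is
\begin{equation}\label{eq:HJB}
\min(aw-\cG^*w-f,\;w-g)=0.
\end{equation}

\begin{definition}[Viscosity solution]
A test function $\phi$ \emph{touches $u$ from above} (\emph{below}) at $x$ if $\phi\ge u$ ($\phi\le u$) on $\sE$ and $\phi(x)=u(x)$. An upper semicontinuous $u$ is a \emph{viscosity subsolution} of \eqref{eq:HJB} if $H[\phi](x)\le0$ whenever $\phi$ touches $u$ from above at $x$. A lower semicontinuous $v$ is a \emph{viscosity supersolution} if $H[\phi](x)\ge0$ whenever $\phi$ touches $v$ from below at $x$. A \emph{viscosity solution} is a function that is both.
\end{definition}

The following statement contains Theorems~5.3 and~5.4 of \cite{DMP}, and also their compact versions, Theorems~4.3 and~4.1.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item $V$ belongs to $\C_b(\sE)$ and is a viscosity solution of \eqref{eq:HJB}.
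\item If $u$ is a viscosity subsolution bounded from above and $v$ is a viscosity supersolution bounded from below, then $u\le V\le v$.
\end{enumerate}
In particular, $V$ is the unique viscosity solution of \eqref{eq:HJB} in $\C_b(\sE)$.
\end{theorem}

\begin{proof}
Part (1) is proved in Section~\ref{sec:exist} and part (2) in Section~\ref{sec:unique}.
\end{proof}

\section{Approximation of the value function}\label{sec:approx}

We first approximate potentials by test functions, and then $V$ by potentials. Assumption~\ref{ass} is in force from now on. When $\sE$ is compact, conditions required ``outside a compact set'' are void.

\begin{lemma}\label{lem:barrier}
Let $w$ be a potential, $K\subseteq\sE$ a compact set, $\varepsilon>0$ and $M\in\mathbb{R}$. There is a test function $\phi$ such that
\[
A\phi>Aw\ \text{ and }\ \phi>w\ \text{ on }\sE,\qquad
\phi<w+\varepsilon\ \text{ on }K,\qquad
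\phi>M\ \text{ outside a compact set.}
\]
\end{lemma}

\begin{proof}
Let $h:=Aw$, take $N>\max(\ninf{h},aM)$, and set $h_n:=N-\chi_n(N-h)\in\C_*(\sE)$. Then $h_n\downarrow h$, so $\cR_ah_n\downarrow w$. By Dini's theorem we can fix $n$ with $\cR_ah_n<w+\varepsilon/2$ on $K$. By (R1), $\cR_ah_n-N/a\in\C_0(\sE)$, so $\cR_ah_n>M$ outside a compact set. By (T) there is a test function $\phi$ with
\[
h\le h_n<A\phi<h_n+a\varepsilon/2.
\]
Applying $\cR_a$ gives $w\le\cR_ah_n<\phi<\cR_ah_n+\varepsilon/2$, and all the claims follow.
\end{proof}

\begin{proposition}\label{prop:trap}
For every compact $K\subseteq\sE$ and $\varepsilon>0$ there are potentials $w^-$ and $w^+$ such that
\begin{equation}\label{eq:trap}
H[w^-]\le0\le H[w^+]\ \text{ and }\ w^-\le V\le w^+\ \text{ on }\sE,\qquad w^+<w^-+\varepsilon\ \text{ on }K.
\end{equation}
Consequently $V$ is continuous.
\end{proposition}

\begin{proof}
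\textbf{Step 1: the subsolution.} For $\lambda>0$, the map $w\mapsto\cR_{a+\lambda}(f+\lambda\max(w,g))$ is a contraction of $\C_b(\sE)$ with constant $\lambda/(a+\lambda)$. Let $w_\lambda$ be its fixed point. By (R3),
\[
w_\lambda=\cR_a\big(f+\lambda(g-w_\lambda)^+\big).
\]
Thus $w_\lambda$ is a potential with $Aw_\lambda\ge f$, and equality holds wherever $w_\lambda\ge g$. In particular $H[w_\lambda]\le0$.

\textbf{Step 2: the supersolution.} Lemma~\ref{lem:barrier} with $w=0$ gives a test function $p>0$ with $Ap>0$, such that $p<\varepsilon/2$ on $K$ and $p>2\ninf{g}$ outside a compact set. The function $g_0:=\max(g-p,-\ninf{g})$ is constant outside that set, so $g_0\in\C_*(\sE)$. Also $g-p\le g_0\le g$. By the fixed point equation,
\[
w_\lambda\ge\cR_{a+\lambda}(f+\lambda g_0),
\]
and by (R2) the right side tends to $g_0$ uniformly as $\lambda\to\infty$. Fix $\lambda$ so large that $w_\lambda\ge g-p-\varepsilon/2$ on $\sE$, and put
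\[
w^-:=w_\lambda,\qquad w^+:=w_\lambda+p+\varepsilon/2.
\]
Then $w^+\ge g$ and $Aw^+\ge f$, that is, $H[w^+]\ge0$. Moreover $w^+<w^-+\varepsilon$ on $K$.

\textbf{Step 3: verification.} Since $Aw^+\ge f$ and $w^+\ge g$, formula \eqref{eq:dynkin} gives $w^+(x)\ge J_x(\tau)$ for every $\tau$. Hence $V\le w^+$. For $\eta>0$, let $\tau$ be the first entrance time of the open set $\{w^-<g+\eta\}$. For $s<\tau$ we have $Aw^-(X_s)=f(X_s)$ by Step~1. On $\{\tau<\infty\}$, right continuity gives $w^-(X_\tau)\le g(X_\tau)+\eta$. So \eqref{eq:dynkin} yields $w^-(x)\le J_x(\tau)+\eta$, and $w^-\le V$ follows as $\eta\downarrow0$.

By \eqref{eq:trap}, on every compact set $V$ is a uniform limit of continuous functions. Since $\sE$ is locally compact, $V$ is continuous.
\end{proof}

\section{Existence of the viscosity solution}\label{sec:exist}

Both viscosity inequalities follow from one observation: a nonnegative potential $z$ with $Az\ge\delta>0$ on a fixed neighbourhood of $x$ cannot be arbitrarily small at $x$.

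\begin{proof}[Proof of Theorem~\ref{thm:main}\,(1)]
We already know that $V\in\C_b(\sE)$. Suppose that a test function $\phi$ touches $V$ at $x$ and violates the corresponding inequality.

\textbf{Case 1:} $\phi\le V$ and $H[\phi](x)<0$. Since $\phi(x)=V(x)\ge g(x)$, we have $A\phi(x)<f(x)$. Choose $\delta>0$ and a compact neighbourhood $K$ of $x$ on which $A\phi\le f-\delta$. For $0<\varepsilon<\delta$, take $w^\pm$ as in \eqref{eq:trap} and put $z:=w^+-\phi$.

\textbf{Case 2:} $\phi\ge V$ and $H[\phi](x)>0$. Choose $\delta>0$ and a compact neighbourhood $K$ of $x$ on which $A\phi\ge f+\delta$ and $V\ge g+\delta$. For $0<\varepsilon<\delta$, take $w^\pm$ as in \eqref{eq:trap} and put $z:=\phi-w^-$. On $K$ we have $w^->V-\varepsilon>g$, and therefore $Aw^-\le f$.

In both cases $z$ is a potential with
\[
z\ge0\ \text{ on }\sE,\qquad Az\ge\delta\ \text{ on }K,\qquad z(x)<\varepsilon.
\]
Let $\sigma:=1\wedge\inf\{t\ge0:X_t\notin K\}$. By right continuity, $\sigma>0$ $\bP^x$-a.s. Formula \eqref{eq:dynkin} gives
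\begin{equation}\label{eq:gap}
\varepsilon>z(x)\ge\delta\,\bE^x\Big[\int_0^\sigma e^{-as}\dd s\Big].
\end{equation}
The right side is positive and does not depend on $\varepsilon$. Letting $\varepsilon\downarrow0$ gives a contradiction.
\end{proof}

\begin{remark}
The same argument covers the larger classes of test functions in \cite[Theorem~3.1]{DMP}. There $\phi$ and $\mathcal{A}\phi$ are continuous functions such that
\[
\phi(X_0)-e^{-at}\phi(X_t)-\int_0^te^{-as}(a\phi-\mathcal{A}\phi)(X_s)\dd s
\]
is a supermartingale (for Case~1) or a submartingale (for Case~2). Replace $A\phi$ by $a\phi-\mathcal{A}\phi$. Optional stopping at $\sigma$, together with \eqref{eq:dynkin} for $w^\pm$, again gives \eqref{eq:gap}.
\end{remark}

\section{Uniqueness of the viscosity solution}\label{sec:unique}

It remains to compare viscosity sub- and supersolutions with the potentials $w^\pm$. The next lemma does not involve the equation.

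\begin{lemma}\label{lem:touch}
Let $u$ be upper semicontinuous and bounded from above, and let $w$ be a potential with $u(x)>w(x)$ for some $x$. Then some test function $\psi$ touches $u$ from above at some point, and satisfies $\psi>w$ and $A\psi>Aw$ on $\sE$.
\end{lemma}

\begin{proof}
Take $\phi$ from Lemma~\ref{lem:barrier} with $K=\{x\}$, $\varepsilon=u(x)-w(x)$ and $M=\sup u$. The same lemma, applied to the zero potential, gives a test function $p>0$ with $Ap>0$. The function $(u-\phi)/p$ is upper semicontinuous, positive at $x$, and negative outside a compact set. It therefore attains a maximum $m>0$ at some $y\in\sE$. The test function $\psi:=\phi+mp$ touches $u$ from above at $y$. Moreover $\psi>\phi>w$ and $A\psi>A\phi>Aw$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(2)]
Fix $x\in\sE$ and $\varepsilon>0$, and take $w^\pm$ as in \eqref{eq:trap} with $K=\{x\}$.

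If $u(x)>w^+(x)$, Lemma~\ref{lem:touch} gives a test function $\psi$ touching $u$ from above at a point $y$, with $H[\psi](y)>H[w^+](y)\ge0$. This is impossible for a subsolution.

If $v(x)<w^-(x)$, apply Lemma~\ref{lem:touch} to $-v$ and $-w^-$ and change signs. We obtain a test function $\psi$ touching $v$ from below at a point $y$, with $\psi<w^-$ and $A\psi<Aw^-$. Then $H[\psi](y)<H[w^-](y)\le0$, which is impossible for a supersolution.

Hence
\[
u(x)\le w^+(x)<V(x)+\varepsilon\qquad\text{and}\qquad v(x)\ge w^-(x)>V(x)-\varepsilon.
\]
Since $x$ and $\varepsilon$ are arbitrary, $u\le V\le v$.
\end{proof}

\begin{remark}
For compact $\sE$, the uniqueness proof in \cite[Section~4]{DMP} assumes $1\in D(\cG)$. We do not need this assumption, because Lemma~\ref{lem:touch} raises $\phi$ by a multiple of $p$ rather than by a constant. For noncompact $\sE$, the constants cannot in general be dropped from $D(\cG^*)$; see the example in \cite[Section~5.1]{DMP}. In our proof they are what makes $A(D(\cG^*))$ dense in $\C_*(\sE)$, so that test functions can be large near infinity.
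\end{remark}

\end{document}
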